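\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\U{{\mathbf U}}
\def\E{{\mathbf E}}
\def\opt{\operatorname{opt}}
\let\phi\varphi
\let\epsilon\varepsilon
\let\emptyset\varnothing

\begin{document}
\title{Independence clustering without independence:\\ all minimum $k$-partitions of a submodular function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of $N$ random variables is to be split into $k$ clusters whose mutual information is as small as possible. More generally, an arbitrary submodular function is to be summed over the clusters. There may be exponentially many optimal clusterings. We show that, for every fixed $k$, they form a union of polynomially many product sets, and that this description can be computed in deterministic polynomial time. Thus the optimal clusterings can be listed with polynomial delay, sampled uniformly and counted approximately. The best earlier result finds one of them, for $k\le5$. For strictly submodular functions the maximal number of optimal clusterings is shown to be $N^{k-1}$, up to logarithmic factors. On the negative side, two cannot-link constraints make the problem exponentially hard already for $k=3$. Consistent algorithms for stationary ergodic time series follow.
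\end{abstract}

\section{Introduction}
In the analysis of financial, genetic or neural recordings one often looks for groups of variables that have as little as possible to do with each other. Ryabko \cite{R} studied the ideal case, in which the groups are mutually independent. He also pointed out that real data are unlikely to have such groups, and left the approximate problem for future work. We consider it in the following form.

{\em Given a set $S$ of $N$ random variables and a number $k$, find the partitions of $S$ into non-empty clusters $U_1,\dots,U_k$ that minimize the mutual information $I(U_1,\dots,U_k)=\sum_lH(U_l)-H(S)$.}

The plural matters. A variable that carries only information common to several clusters can be put into any of them, and many such variables give exponentially many optima. A single optimal clustering does not reveal which of its decisions are forced by the distribution and which are arbitrary. We show that, apart from polynomially many alternatives, all the ambiguity consists of independent choices of this kind. The only property of entropy we use is submodularity.

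\medskip\noindent{\bf The main results} are the following.
\begin{itemize}
\item For every fixed $k$ and every submodular function, a polynomial-size description of all optimal clusterings is computed in polynomial time (Theorem~\ref{th:main}).
\item A strictly submodular function has $O((N\log N)^{k-1})$ optimal clusterings, which is tight up to the logarithms (Theorem~\ref{th:count}).
\item Order $N^{k-1}$ oracle calls are necessary. Exponentially many are necessary if one variable has to be kept apart from two others (Proposition~\ref{p:low} and Theorem~\ref{th:hard}).
\item The least dependent clustering can be found consistently, in polynomial time, from a stationary ergodic sample (Theorem~\ref{th:erg}).
\end{itemize}
The exponent in our running time is $O(k^4\log^2k)$. We have not been able to bring it down to the order of the lower bound.

\medskip\noindent{\bf Related work.}
Finding one optimal clustering is the submodular $k$-partition problem \cite{ZNI}. Polynomial algorithms are known for $k=2$ \cite{Q}, $k=3$ \cite{OFN}, $k=4$ \cite{HL} and, since recently, $k=5$ \cite{LSX}. See \cite{CC} for the history of the problem, which includes a retracted solution for symmetric functions. An algorithm is also announced in \cite{Hi}, but later work treats the problem as open. Every fixed $k$ is tractable for cuts in graphs \cite{GH} and hypergraphs \cite{CC}.

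Descriptions of all optima are classical for $k=2$ \cite{DKL,Cu}. For larger $k$, a connected graph has $O(N^k)$ minimum $k$-cuts \cite{GHLL}, and the minimum $k$-cut-sets of a hypergraph can be listed in polynomial time \cite{BCW}. Theorems~\ref{th:main} and~\ref{th:count} are counterparts of these results for general submodular functions.

Several of our tools are borrowed. Recursion on a union of clusters, and the uncrossing of minimum terminal cuts, come from \cite{GH,CC}. Lemma~\ref{l:iso} adapts the isolation lemma of \cite{DJ}. Lemma~\ref{l:weak} uses the Chow--Liu tree \cite{CL}, and the counting in Lemma~\ref{l:few} is that of \cite{ABCH}. Two partitions are compared through their intersection pattern also in \cite{HL,LSX}. Unlike in \cite{GH,CC}, we do not show that some union of clusters is a minimum terminal cut. We show that it either avoids a computable pattern on every small set, or can be read off an exact conditional independence structure.

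\medskip\noindent{\bf Organization.}
Section~\ref{s:set} fixes the notation. Section~\ref{s:know} contains the algorithm and its analysis, and Section~\ref{s:lim} the counting bound and the impossibility results. Section~\ref{s:st} deals with time series, and Section~\ref{s:ext} with open questions.

\section{Set-up and preliminaries}\label{s:set}
Throughout, $f$ is a real-valued submodular function on the subsets of $S$, with $|S|=N$ and $f(\emptyset)=0$. It need not be monotone or non-negative. For disjoint $X,Y,Z$ write
\[
f(X|Z):=f(X\cup Z)-f(Z),\qquad I(X;Y|Z):=f(X|Z)-f(X|Y\cup Z),
\]
omitting $Z$ when it is empty. The quantity $I(X;Y|Z)$ is non-negative, symmetric in $X,Y$, and non-decreasing in each of them. The {\em cut function} $d(X):=I(X;S\setminus X)$ is symmetric and submodular. Expanding both sides shows that, with $E:=S\setminus(X\cup Y)$,
\begin{equation}\label{e:posi}
\begin{split}
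d(X)&+d(Y)-d(X\setminus Y)-d(Y\setminus X)\\
&=I(X\cap Y;E\,|\,X\setminus Y)+I(X\cap Y;E\,|\,Y\setminus X)\ \ge\ 0 .
\end{split}
\end{equation}

\begin{definition}[Optimal clustering]
A clustering is an ordered partition $\U=(U_1,\dots,U_k)$ of $S$ into non-empty sets. Its cost is $I(\U):=\sum_lf(U_l)-f(S)$. It is optimal if its cost is the least possible one, denoted $\opt$.
\end{definition}
For a non-empty $J\subsetneq[k]:=\{1,\dots,k\}$ put $U_J:=\bigcup_{l\in J}U_l$. Then
\begin{equation}\label{e:split}
I(\U)=d(U_J)+I\big((U_l)_{l\in J}\big)+I\big((U_l)_{l\notin J}\big),
\end{equation}
where the last two terms are costs of clusterings of $U_J$ and of $S\setminus U_J$. Hence both halves of an optimal clustering are optimal.

\begin{definition}[Box]
Let $B_1,\dots,B_k$ be disjoint non-empty subsets of $S$. Let the rest of $S$ be partitioned into {\em atoms}, each atom $x$ having a list $L(x)\subset[k]$ of at least two labels. The corresponding {\em box} is the set of all clusterings obtained by adding each atom $x$ to some $B_l$ with $l\in L(x)$. A box is {\em level} if all its members have the same cost.
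\end{definition}
A box without atoms is a single clustering. Requiring a given set to lie in a given cluster turns a box into a smaller box or into the empty set.

\begin{lemma}\label{l:level}
A box is level if and only if
\begin{itemize}
\item[(i)] for each $l$, the function $f(\cdot|B_l)$ is additive over the atoms $x$ with $l\in L(x)$, and
\item[(ii)] for each atom $x$, the value $f(x|B_l)$ is the same for all $l\in L(x)$.
\end{itemize}
These conditions can be checked in polynomial time.
\end{lemma}
\begin{proof}
Sufficiency is clear. For necessity, let atoms $x,x'$ both allow $l$, and let $j,j'\ne l$ be other labels allowed for $x,x'$ respectively. Fix the labels of the remaining atoms, and let $Y_l,Y_j$ be the clusters without $x,x'$. The costs of the assignments $(l,l)$ and $(j,j')$, minus those of $(l,j')$ and $(j,l)$, add up to
\[
-I(x;x'|Y_l)-\mathbb I\{j=j'\}\,I(x;x'|Y_j).
\]
So $I(x;x'|Y_l)=0$ for all possible $Y_l$, which is (i). Then (ii) is immediate. By submodularity, it is enough to check (i) on the union of all the atoms that allow $l$.
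\end{proof}

A {\em separator} of a submodular function $\phi$ on a set $W$, with $\phi(\emptyset)=0$, is a set $X$ such that $\phi(X)+\phi(W\setminus X)=\phi(W)$. Separators form a Boolean algebra, whose minimal non-empty members are the {\em components} of $\phi$. The function $\phi$ is the direct sum of its restrictions to the components \cite{Cu}. For entropy, the components form the ground-truth clustering of \cite{R}.

A submodular function can be minimized in strongly polynomial time \cite{Sch}. So can the smallest minimizer, subject to including and excluding given elements, be found. In particular, components are computable in polynomial time.

\section{Known distributions}\label{s:know}
Here $f$ is given by an oracle that returns $f(X)$ for any $X\subset S$.

The algorithm looks for a union $U_J$ of clusters and recurses on $U_J$ and its complement. On every set $T$ of a certain constant size it computes one special split. If an optimal clustering never exhibits this split, then $U_J$ belongs to a family of bounded VC dimension, which can be enumerated. If it does exhibit it, then a chain of inequalities becomes tight. The resulting equalities determine $U_J$, up to a collection of atoms that can be moved at no cost.

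\subsection{The weakest link}
\begin{lemma}\label{l:weak}
For every clustering $\U$ with $k\ge2$ there is a non-empty $J\subsetneq[k]$ such that
\begin{equation}\label{e:weak}
I(\U)\ge d(U_J)+(k-2)\max_{i\in J,\,j\notin J}I(U_i;U_j).
\end{equation}
\end{lemma}
\begin{proof}
Take a maximum spanning tree on $[k]$ for the weights $I(U_i;U_j)$. Delete its lightest edge, of weight $w$, and let $J$ be one of the two subtrees. Since the tree is maximal, the maximum in~\eqref{e:weak} equals $w$. Order each subtree so that every label but the first has an earlier neighbour. By the chain rule, the last two terms of~\eqref{e:split} are at least $(|J|-1)w$ and $(k-|J|-1)w$.
\end{proof}

Fix a set of distinct {\em roots} $R=\{\rho_1,\dots,\rho_k\}\subset S$ and a non-empty $J\subsetneq[k]$, and put $R_J:=\{\rho_l:l\in J\}$. Call $\U$ {\em adapted} (to $R,J$) if it is optimal, has $\rho_l\in U_l$ for all $l$, and satisfies~\eqref{e:weak}. Every optimal clustering is adapted to some $R,J$.

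\subsection{A special split of every small set}
Put $r:=k-1$, $s:=3r$ and $c:=4s$. Let $T\subset S\setminus R$ have $2c$ elements. The {\em trace} of a set $X$ is $X\cap(T\cup R)$. For $A\subset T$, let $D(A)$ be the minimum of $d$ over the sets with trace $A$, and let $Y(A)$ be the smallest minimizer. Let $\kappa(A)$ be the minimum of $d$ over the sets with trace $A\cup R_J$.

Submodularity and~\eqref{e:posi}, applied to minimizers, give the following facts.
\begin{itemize}
\item $D$ is submodular, and $A\subset A'$ implies $Y(A)\subset Y(A')$.
\item If $A\cap A'=\emptyset$, then $Y(A)\cap Y(A')=\emptyset$.
\item If $A\cap A'=\emptyset$ and $v\in T\setminus(A\cup A')$, then
\end{itemize}
\begin{equation}\label{e:basic}
D(v|A)+D(v|A')\ge0,\qquad \kappa(A)+\kappa(T\setminus A)\ge D(A)+D(T\setminus A).
\end{equation}

\begin{lemma}\label{l:iso}
If $\U$ is adapted and $A\subset T\cap U_i$, then $Y(A)\subset U_i$.
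\end{lemma}
\begin{proof}
Move $Y:=Y(A)$ into $U_i$. No cluster becomes empty, since $Y$ contains no root. The term $f(U_i)$ grows by at most $f(Y\setminus U_i\,|\,Y\cap U_i)$. The other terms decrease in total by
\[
\sum_{l\ne i}f(U_l\cap Y\,|\,U_l\setminus Y)\ge f(Y\setminus U_i\,|\,S\setminus Y).
\]
So the cost changes by at most $d(Y)-d(Y\cap U_i)$. The set $Y\cap U_i$ has trace $A$, so this is negative unless $Y\subset U_i$.
\end{proof}

For $A\subset T$ with $|A|=c$ define
\[
\Psi(A):=\kappa(A)+(k-2)\,I\big(Y(A);Y(T\setminus A)\big),
\]
and let $A(T)$ be a maximizer of $\Psi$, chosen by any fixed rule. An assignment of labels {\em exposes} $T$ if it gives one label $i\in J$ to all of $A(T)$, and one label $j\notin J$ to all of $T\setminus A(T)$.

We need one construction. For disjoint non-empty $G,G',K\subset T$ and $u\in K$, put
\[
X:=\bigcup_{u\in K}Y(G+u),\quad X':=\bigcup_{u\in K}Y(G'+u),\quad O_u:=Y(G+u)\cap Y(G'+u),
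\]
where $G+u$ means $G\cup\{u\}$. Since $Y(G+u)\cap Y(G'+v)=\emptyset$ for $u\ne v$, the sets $O_u$ are disjoint and their union is $X\cap X'$. Add the sets $Y(G+u)$ one at a time. Each meets the union of the earlier ones in a set with trace $G$, so
\begin{equation}\label{e:union}
d(X)\le D(G)+\sum_{u\in K}D(u|G),
\end{equation}
and likewise for $X'$.

\begin{lemma}\label{l:flat}
If an adapted $\U$ exposes $T$, then $D(K)=d(U_J)$ for every $K\subset T$ with $s\le|K|\le c$.
\end{lemma}
\begin{proof}
Let $D_t$ be the mean of $D$ over the $t$-element subsets of $T$, and put $\delta_t:=D_{t+1}-D_t$. The sequence $\delta_t$ is non-increasing by submodularity, and $\delta_t\ge0$ for $t<c$ by~\eqref{e:basic}. Let $\bar I$ be the mean of $I(Y(A);Y(T\setminus A))$ over $|A|=c$.

We first bound $\opt$ from above. Draw disjoint $G,G'$ of size $s$ and $K=\{u_1,\dots,u_r\}$ uniformly at random from $T$. Put $Q_t:=Y(K)\cap O_{u_t}$ and
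\[
Q:=\bigcup_tQ_t=Y(K)\cap X\cap X'.
\]
The sets $Y(K)\cup X$ and $(Y(K)\cap X)\cup X'$ have traces $G\cup K$ and $G'\cup K$. Using submodularity twice, and then~\eqref{e:union}, we get
\[
\E\,d(Q)\le D_r+2(D_s+r\delta_s-D_{s+r})\le D_r+2r\delta_s\le D_s .
\]
We have $u_t\in Q_t$ and $R\subset S\setminus Q$, so $(Q_1,\dots,Q_r,S\setminus Q)$ is a clustering. Its cost is
\[
d(Q)+\sum_{t=2}^rI(Q_t;Q_1\cup\dots\cup Q_{t-1}).
\]
The two arguments of the $t$-th summand lie in $Y(G+u_t)$ and $Y(G'\cup\{u_1,\dots,u_{t-1}\})$. These two index sets form a uniformly random disjoint pair of given sizes, both at most $c$. Completing them at random to two halves of $T$ shows that the summand has mean at most $\bar I$. Thus $\opt\le D_s+(k-2)\bar I$.

Now let $A:=A(T)\subset U_i$ and $T\setminus A\subset U_j$. We have $\kappa(A)\le d(U_J)$, and $I(Y(A);Y(T\setminus A))\le I(U_i;U_j)$ by Lemma~\ref{l:iso}. With~\eqref{e:basic} and~\eqref{e:weak} this gives
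\[
\opt\le D_s+(k-2)\bar I\le D_c+(k-2)\bar I\le\E\Psi\le\Psi(A)\le\opt,
\]
where $\E\Psi$ is the mean of $\Psi$. So all these are equalities. In particular, $\kappa(A)=d(U_J)$, the function $\Psi$ is constant, and $\delta_t=0$ for $s\le t<c$.

For $s\le|K|\le c-2$, the inequalities $D(v|K)\ge D(v|K+v')$ hold with equality on average, hence always. So $D(v|K)$ has the same value $e_v$ for all $K\not\ni v$ with $s\le|K|<c$. By~\eqref{e:basic}, $e_v\ge0$, and the mean of $e_v$ is $\delta_s=0$. Therefore $D$ is a constant $\lambda$ on the sets with $s\le|K|\le c$.

Finally, the second inequality in~\eqref{e:basic} is tight on average over the halves of $T$, so $\kappa(A)+\kappa(T\setminus A)=2\lambda$. Since $\Psi(A)=\Psi(T\setminus A)$, the two terms are equal. Hence $d(U_J)=\kappa(A)=\lambda$.
\end{proof}

\subsection{Clusterings that expose no set}
\begin{lemma}\label{l:few}
There is $m=O(k^3\log^2k)$ with the following property. Given $R$ and $J$, one can compute in time $N^{O(m)}$ a family $\mathcal X$ of sets that contains $U_J\setminus R$ for every clustering $\U$ that exposes no set $T$.
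\end{lemma}
\begin{proof}
Let $M\subset S\setminus R$ have $m$ elements. Call $E\subset M$ {\em admissible} if some labelling $M\to[k]$ exposes no $T\subset M$ and gives labels in $J$ exactly to $E$. We claim that not every subset of $M$ is admissible.

Suppose otherwise, and choose one such labelling for each of the $2^m$ subsets. For a family $\mathcal L$ of these labellings, a {\em cube} is a set $M'\subset M$ together with labels $i_v\in J$ and $j_v\notin J$ for $v\in M'$, such that all $2^{|M'|}$ ways of choosing between $i_v$ and $j_v$ occur in $\mathcal L$.

Put $q:=mk^2$. If $|\mathcal L|\ge q^h$, then $\mathcal L$ has at least $2^h$ cubes. For $h=0$ there is the empty cube. For $h\ge1$, form at least $|\mathcal L|/3$ disjoint pairs of labellings. The members of each pair give some $v$ the labels $i\in J$ and $j\notin J$. At least $|\mathcal L|/q$ pairs share the same triple $(v,i,j)$. Let $\mathcal L_i$ and $\mathcal L_j$ consist of the labellings giving $v$ the label $i$ and $j$ respectively. By induction, each has at least $2^{h-1}$ cubes, none of which involves $v$. A cube of either is a cube of $\mathcal L$, and a cube of both yields one more by adding $v$. This completes the induction.

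On the other hand, in a cube no pair $(i,j)$ is used by $2c$ elements, since otherwise some labelling would expose this set. So cubes have at most $ck^2$ elements, and there are at most $q^{ck^2}$ of them. Thus $\lfloor m/\log_2q\rfloor\le ck^2\log_2q$. This fails for a suitable $m=O(k^3\log^2k)$, which proves the claim.

Let $\mathcal X$ consist of the subsets of $S\setminus R$ whose intersection with every $m$-element set $M$ is admissible. Define the same family for every initial segment of $S\setminus R$. Each of these families has VC dimension less than $m$, and so at most $N^m$ members by Sauer's lemma \cite{Sa}. Each is obtained from the previous one by extending its members in two ways and testing admissibility.
\end{proof}

\subsection{Clusterings that expose a set}
Given $T$, split $A(T)$ into sets $G,K_1,K_3,K_5$ of size $s$. Choose disjoint sets $G',K_2,K_4$ of size $s$ in $T\setminus A(T)$. Define
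\[
Z_a:=\bigcup_{u\in K_a}O_u,\quad C:=Z_1,\quad C':=Z_2,\quad W:=S\setminus(C\cup C'),
\]
and let $\phi:=f(\cdot|C)$ on the subsets of $W$. The components of $\phi$ that contain no root are called {\em free atoms}, and $F$ denotes their union. Let $U^\circ$ be the union of $C$, $F$ and the components that meet $R_J$. All these objects are computed from $R$, $J$ and $T$ alone.

In the next two lemmas, $\U$ is adapted and exposes $T$ with labels $i\in J$ and $j\notin J$.

\begin{lemma}\label{l:dec}
We have $C\subset U_i$ and $C'\subset U_j$. Moreover, $f(\cdot|C')=\phi$ on $W$, the set $U_J\cap W$ is a separator of $\phi$, and there are at least three free atoms.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:iso}, $Z_a\subset U_i$ for odd $a$ and $Z_a\subset U_j$ for even $a$. Put $\lambda:=d(U_J)$. Let $K$ be one of the $K_a$, or a union of two of them. By Lemma~\ref{l:flat} and~\eqref{e:union},
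\[
\lambda=D(K)\le d(X\cap X')\le d(X)+d(X')-D(G\cup G'\cup K)\le\lambda .
\]
So $d(Z_a)=d(Z_a\cup Z_b)=\lambda$ for all $a,b$. Applying~\eqref{e:posi} to $Z_a\cup Z_e$ and $Z_b\cup Z_e$, we get, for distinct $a,b,e$,
\begin{equation}\label{e:ci}
I\big(Z_e;\,S\setminus(Z_a\cup Z_b\cup Z_e)\,\big|\,Z_a\big)=0 .
\end{equation}
With $(a,b)=(1,2)$, this says that $Z_3,Z_4,Z_5$ are separators of $\phi$. They are disjoint, non-empty and contain no roots, so there are at least three free atoms.

Next, submodularity gives
\[
d(U_J\cup Z_2)\le d(U_J)+d(Z_1\cup Z_2)-d(Z_1)=\lambda.
\]
Applying~\eqref{e:posi} to $U_J\cup Z_2$ and $Z_1\cup Z_4$ shows that $U':=(U_J\setminus Z_1)\cup Z_2$ has $d(U')\le\lambda$. Apply~\eqref{e:posi} once more, to $U_J$ and $U'$. The two differences are $C$ and $C'$, so the left-hand side is at most $0$, and both terms on the right vanish. Thus $U_J\cap W$ is a separator of both $f(\cdot|C)$ and $f(\cdot|C')$ on $W$.

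Finally, take $\{a,e\}=\{1,2\}$ in~\eqref{e:ci}. It shows that on the subsets of $W\setminus Z_b$ both functions coincide with $f(\cdot|C\cup C')$. The choice $b=4$ covers $U_J\cap W$, and $b=3$ covers $W\setminus U_J$. So the two functions coincide on $W$.
\end{proof}

Call a set $Y$ {\em one-sided} if it is disjoint from $C$ or from $C'$. Every cluster of $\U$ is one-sided. Suppose that $Y$ is one-sided and disjoint from a separator $F'$ of $\phi$. Then $Y$ lies in $(W\setminus F')\cup C$ or in $(W\setminus F')\cup C'$, so
\begin{equation}\label{e:deep}
f(X|Y)\ge\phi(X)\quad\text{for all }X\subset F',
\end{equation}
with equality if $Y$ contains $C$ or $C'$. Say that a one-sided $Y\subset S\setminus F$ {\em accepts} a free atom $x$ if $f(x|Y)=\phi(x)$.

\begin{lemma}\label{l:atoms}
\begin{itemize}
\item[(a)] Every free atom lies in a single cluster $U_l$, and $U_l\setminus F$ accepts it.
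\item[(b)] The clustering $\U^\circ$ obtained by moving $F$ into $U_i$ is optimal, and $U^\circ_J=U^\circ$.
\item[(c)] A one-sided $Y\subset S\setminus F$ that accepts one free atom accepts all of them.
\end{itemize}
\end{lemma}
\begin{proof}
Put $F_l:=F\cap U_l$. By~\eqref{e:deep} and subadditivity,
\[
\sum_lf(F_l\,|\,U_l\setminus F)\ \ge\ \sum_l\phi(F_l)\ \ge\ \phi(F)\ =\ f(F\,|\,U_i\setminus F).
\]
The difference of the two ends is $I(\U)-I(\U^\circ)\le0$, so equality holds throughout. Hence $\U^\circ$ is optimal. Since $U_J\cap W$ is a union of components, $U_J\cup F=U^\circ$. This proves~(b).

The second equality shows that each $F_l$ is a separator, and so a union of free atoms. For a free atom $x\subset F_l$, the first equality and~\eqref{e:deep} give
\[
f(x\,|\,U_l\setminus F)=\phi(F_l)-f\big(F_l\setminus x\,\big|\,(U_l\setminus F)\cup x\big)\le\phi(F_l)-\phi(F_l\setminus x)=\phi(x).
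\]
This proves~(a).

For $X\subset F$ put $\gamma(X):=f(X)-\phi(X)=I(X;C')$. Let $x$ be a free atom. In $\U^\circ$, replace $U^\circ_i$ and $U^\circ_j$ by $x$ and $(U_i^\circ\setminus x)\cup U_j^\circ$. The cost cannot decrease, so
\[
\gamma(x)=I(x;U_i^\circ\setminus x)\ge I(U_i^\circ\setminus x;U_j^\circ)\ge\gamma(F\setminus x).
\]
The function $\gamma$ is monotone and there are at least three free atoms. Therefore $\gamma$ takes the same value on all free atoms and on all unions of two of them. In other words, $f(x'|x)=\phi(x')$ for distinct free atoms $x,x'$. If $Y$ accepts $x$, then by~\eqref{e:deep}
\[
f(x'|Y)=f(x|Y)+f(x'|Y\cup x)-f(x|Y\cup x')\le\phi(x)+f(x'|x)-\phi(x)=\phi(x').
\]
This proves~(c).
\end{proof}

\subsection{The algorithm}
The algorithm BOXES is given below. It uses two subroutines.

$\mathrm{Join}(X)$ calls $\mathrm{BOXES}(X,|J|)$ and $\mathrm{BOXES}(S\setminus X,k-|J|)$. It returns all products of a box from the first list, labelled by $J$, with a box from the second, labelled by $[k]\setminus J$. It returns nothing if either set has too few elements.

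$\mathrm{Release}(\mathcal B,i,j,L)$ takes a box $\mathcal B$ and a set of labels $L\supset\{i,j\}$. It fixes a free atom $x_0$ and does the following.
\begin{enumerate}
\item Restrict $\mathcal B$ by requiring $C\cup F$ to lie in cluster $i$ and $C'$ in cluster $j$.
\item For each $l\in L\setminus\{i,j\}$, take the largest possible cluster $l$ in the box obtained in step~1. Check that it accepts $x_0$. Remove atoms of the box from it, one at a time, for as long as acceptance can be preserved. Call the result $Y_l$.
\item Restrict the box by requiring each $Y_l$ to lie in cluster $l$.
\item Take $F$ out of cluster $i$, and add the free atoms to the box, each with the list $L$.
\end{enumerate}
It returns nothing if $F$ is empty, a check fails, or the box becomes empty.

\begin{algorithm}[h]
\caption{BOXES$(S,k)$: describe all optimal clusterings}
\begin{algorithmic}
\STATE If $k=1$, return the box consisting of the clustering $(S)$.
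\FOR{all choices of the roots $R$ and of a non-empty $J\subsetneq[k]$}
\FOR{each $X$ in the family $\mathcal X$ of Lemma~\ref{l:few}}
\STATE collect the boxes of $\mathrm{Join}(X\cup R_J)$
\ENDFOR
\FOR{each $T\subset S\setminus R$ with $|T|=2c$}
\STATE compute $C$, $C'$, the free atoms and $U^\circ$
\STATE collect $\mathrm{Release}(\mathcal B,i,j,L)$ for all $\mathcal B\in\mathrm{Join}(U^\circ)$, $i\in J$, $j\notin J$, $L\supset\{i,j\}$
\ENDFOR
\ENDFOR
\STATE Discard the boxes that are not level. Return the remaining ones of least cost.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For every submodular $f$ and every $k\le N$, the union of the boxes returned by {\rm BOXES} is exactly the set of optimal clusterings. The numbers of boxes, oracle calls and arithmetic operations are all $N^{O(k^4\log^2k)}$.
\end{theorem}
\begin{proof}
We use induction on $k$. All the collected boxes consist of clusterings. So it is enough to show that every optimal $\U$ lies in a collected box all of whose members are optimal. Take $R,J$ to which $\U$ is adapted.

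Suppose that $\U$ exposes no set. Then $\mathrm{Join}(U_J)$ is called, by Lemma~\ref{l:few}. By~\eqref{e:split} and induction, one of its boxes contains $\U$, and all its members are optimal.

Suppose now that $\U$ exposes $T$ with labels $i,j$. By Lemma~\ref{l:atoms}(b) and the same argument, some $\mathcal B\in\mathrm{Join}(U^\circ)$ contains $\U^\circ$ and consists of optimal clusterings. Take
\[
L:=\{i,j\}\cup\{l:U_l\cap F\ne\emptyset\}.
\]
The clustering $\U^\circ$ survives step~1 of Release.

Consider $l\in L\setminus\{i,j\}$. The possible values $Y$ of cluster $l$ after step~1 are one-sided and form a lattice, on which $f$ is modular by Lemma~\ref{l:level}. Hence $Y\mapsto f(x_0|Y)=f(Y\cup x_0)-f(Y)$ is submodular on this lattice. It is also non-increasing and, by~\eqref{e:deep}, at least $\phi(x_0)$. So the sets that accept $x_0$ are closed under intersection and enlargement. The set $U_l^\circ=U_l\setminus F$ is one of them, by Lemma~\ref{l:atoms}(a) and~(c). Therefore step~2 finds the smallest one, and $Y_l\subset U_l^\circ$. Thus $\U^\circ$ survives step~3, and the box produced in step~4 contains $\U$.

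Any member of that box arises from an optimal clustering $\mathbf Q$ that survived step~3, by redistributing the free atoms among the labels in $L$. For $l\in L$, the set $Q_l\setminus F$ accepts every free atom. For $l=i,j$ this is~\eqref{e:deep}, and for the other labels it is Lemma~\ref{l:atoms}(c). By submodularity, the cost of the member is at most
\[
\sum_lf(Q_l\setminus F)+\sum_{x\text{ free}}\phi(x)-f(S)=I(\mathbf Q)=\opt .
\]
This proves correctness.

Let $t(k)$ bound the running time, and hence the number of boxes. Then
\[
t(k)\le N^{O(m)}\max_{0<k'<k}t(k')\,t(k-k'),
\]
so $t(k)=N^{O(km)}$.
\end{proof}

\begin{corollary}
For every fixed $k$, the following can be done in polynomial time.
\begin{itemize}
\item[(a)] Find an optimal clustering. More generally, find one that extends a given partial assignment of labels and has given cluster sizes, if such an optimal clustering exists.
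\item[(b)] Find the pairs of elements that are together in every optimal clustering.
\end{itemize}
Moreover, the optimal clusterings can be listed with polynomial delay and sampled uniformly in expected polynomial time. Their number admits a fully polynomial randomized approximation scheme.
\end{corollary}
\begin{proof}
For (a), restrict each box and run dynamic programming over its atoms, keeping track of the $k$ sizes. Then (b) follows, and so does listing, by backtracking over partial assignments. To sample, pick a box with probability proportional to its cardinality, pick a uniform member, and accept if no earlier box contains it. The acceptance rate is at least the reciprocal of the number of boxes, and estimating it gives the count. This is the method of \cite{KLM}.
\end{proof}

\section{Limits of the problem}\label{s:lim}
\subsection{The number of optimal clusterings}
Call $f$ {\em strictly submodular} if $I(X;Y|Z)>0$ whenever $X$ and $Y$ are non-empty. In this case the number of optima has a nearly exact bound.

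\begin{theorem}\label{th:count}
Let $f$ be strictly submodular. Up to the order of the clusters, there are at most $(N(1+\ln N))^{k-1}/(k-1)!$ optimal clusterings. For $f(X)=\sqrt{|X|}$ and $N>k$ there are $\binom N{k-1}$.
\end{theorem}
\begin{proof}
We show that an optimal clustering is determined by its cluster sizes and one element of each cluster. Suppose that $\U\ne\U'$ are optimal, with $|U_l|=|U_l'|$ and $U_l\cap U_l'\ne\emptyset$ for all $l$.

Draw an arc $i\to j$ for each element of $U_i\cap U_j'$. Every label has equal in- and out-degree, so the weak components are strongly connected. Take a component with $p\ge2$ labels. Its clusters in $\U$ and in $\U'$ are two optimal clusterings of the same set $M$.

Form the bipartite graph on these $2p$ clusters, joining those that intersect. This graph is $2$-connected. Indeed, if $U_i$ is deleted, the edges $U_lU_l'$ and the directed paths to $i$ connect everything to $U_i'$. The deletion of $U'_i$ is symmetric. The vertices of a $2$-connected graph can be ordered so that every prefix and every suffix is connected \cite{LEC}. Let $X_1,\dots,X_p$ be the first $p$ clusters in such an order, and let $X'_1,\dots,X'_p$ be the last $p$, in reverse. Then
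\[
\sum_{t=1}^pf(X_t)>f\Big(\bigcup_tX_t\Big)+\sum_{t=2}^pf\Big(X_t\cap\bigcup_{t'<t}X_{t'}\Big).
\]
The inequality is strict because $X_1$ and $X_2$ both have degree at least two, and so are incomparable. The same inequality holds for the $X'_t$.

Every element of $M$ lies in exactly two of the $2p$ clusters. So the $p-1$ non-empty intersections above, together with $\bigcup_tX'_t$, partition $M$. The same is true with the roles exchanged. We obtain two clusterings of $M$ into $p$ clusters whose total cost is less than twice the optimum, a contradiction.

Consequently there are at most $N^k/(n_1\cdots n_k)$ optimal clusterings with sizes $n_1,\dots,n_k$. Summing over $n_1+\dots+n_k=N$,
\[
\sum\frac{N^k}{n_1\cdots n_k}=N^{k-1}\sum\frac{n_1+\dots+n_k}{n_1\cdots n_k}\le kN^{k-1}(1+\ln N)^{k-1}.
\]
It remains to divide by $k!$. For $f(X)=\sqrt{|X|}$, strict concavity shows that the optima are the clusterings with $k-1$ singletons.
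\end{proof}

\subsection{Impossibility results}
Both bounds below hold for randomized algorithms, and for functions $f$ that are entropies of discrete random variables. The first one uses a standard construction with a hidden hyperplane.

\begin{proposition}\label{p:low}
For $k\ge2$ and $N\ge2k$, finding an optimal clustering with probability $2/3$ takes at least $\frac23\binom N{k-1}-1$ oracle calls.
\end{proposition}
\begin{proof}
Choose $K\subset S$ with $|K|=k-1$ uniformly at random. Over a large finite field, take a $(k-1)\times N$ matrix whose only vanishing maximal minor is on the columns $K$, and in which any $k-2$ columns are independent. Let the variables be the coordinates of a uniform vector in its kernel. In suitable units,
\[
f(X)=\min\{|X|,N-k+1\}-\mathbb I\{X=S\setminus K\}.
\]
The optimal clusterings are those having $S\setminus K$ as a cluster. With $q$ calls, this set is queried or guessed with probability at most $(q+1)/\binom N{k-1}$.
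\end{proof}

If three given elements must be in three different clusters, the problem is NP-hard already for graphs \cite{DJ}. For entropies, less is enough.

\begin{theorem}\label{th:hard}
Let $k=3$ and $N=3n+3$, and let $a,b,o\in S$ be given. Finding, with probability $2/3$, a clustering of least cost among those that separate $o$ from $a$ and from $b$ takes $\Omega((4/3)^n)$ oracle calls.
\end{theorem}
\begin{proof}
The other elements are $u_g,p_g,q_g$ for $g\in[n]$. Let $E$ be the set of all $p_g$ and $q_g$. A {\em transversal} $\beta\subset E$ contains exactly one element of each pair $\{p_g,q_g\}$.

Define a random function $\chi(\beta):=\prod_g\chi_g(\beta)$, with independent factors. With probability $1/2$, the factor $\chi_g$ is a sign, equal to $1$ if $p_g\in\beta$ and to $-1$ otherwise. With probability $1/4$ each, it is $\mathbb I\{p_g\in\beta\}$ or $\mathbb I\{q_g\in\beta\}$. Except with probability $(n+1)2^{-n}$, at least two factors are signs, and we assume this. Then the weights $z_\beta:=2^{-n}(1+\chi(\beta))$ are non-negative, sum to $1$, and give each element of $E$ total weight $1/2$.

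Let $f$ be the weighted sum of the entropies of the following sources. After multiplication by $2^n$ the weights are integers, so $f$ is a multiple of an entropy.
\begin{itemize}
\item Each triple $\{a,u_g,p_g\}$ and $\{b,u_g,q_g\}$ holds uniform bits with even sum (weight $5/2$).
\item Each pair $\{o,e\}$ with $e\in E$ shares a uniform bit (weight $2$).
\item For each $\beta$, the elements of $\beta$ hold independent uniform bits, and $o$ holds all their pairwise sums modulo~$2$ (weight $z_\beta$).
\end{itemize}
The last source has entropy $|X\cap\beta|$ on $X$ if $o\notin X$, and $n-1+\mathbb I\{X\cap\beta\ne\emptyset\}$ otherwise. Let $B$ be the cluster of $o$. Up to an additive constant, the cost is
\[
\tfrac52\big(\#\{\text{split triples}\}+|E\setminus B|\big)-\sum_{\beta\cap B=\emptyset}z_\beta .
\]
Since $a,b\notin B$, each $e\in E$ is outside $B$ or has its triple split. So the bracket is at least $2n$. It equals $2n$ exactly when every $e\notin B$ has its triple unsplit. This is attainable, and the last sum is at most $1$, so it holds in every optimal solution. Consider such clusterings.

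If $a$ and $b$ are together, the third cluster can contain only elements $u_g$. For such a $g$, both $p_g$ and $q_g$ lie in $B$, and the last sum is $0$. If $a$ and $b$ are apart, then $B$ meets every pair. The last sum is then $z_\beta$ if $E\setminus B$ is a transversal $\beta$, and $0$ otherwise. Every transversal can be obtained in this way. Hence an optimal solution reveals a $\beta$ with $\chi(\beta)=1$.

The value $f(X)$ differs from its value for $\chi\equiv0$ only if $\sum_{\beta\cap X=\emptyset}\chi(\beta)\ne0$. This sum factorizes over $g$. The $g$-th factor is non-zero with probability $1/2$, $3/4$ or $0$, according as $X$ contains none, one or both of $p_g,q_g$. Likewise, a fixed $\beta$ has $\chi(\beta)\ne0$ with probability $(3/4)^n$. Comparing the run of an algorithm with its run for $\chi\equiv0$, we see that $q$ calls succeed with probability at most $(q+1)(3/4)^n+(n+1)2^{-n}$.
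\end{proof}

\section{Stationary sampling}\label{s:st}
Now each $i\in S$ is a real-valued time series $X^i_1,X^i_2,\dots$, and the series are jointly stationary ergodic. We observe $n$ steps of each. As in \cite{R}, let $[X^i_{1..m}]^l$ be the cell of $X^i_{1..m}$ in a fixed partition of $\mathbb R^m$ into $2^l$ cells, and put $w_l:=1/(l(l+1))$. Define
\[
h(A):=\sum_{m,l\ge1}\frac{w_mw_l}{ml}\,H\big(([X^i_{1..m}]^l)_{i\in A}\big).
\]
The cost of a clustering under $h$ is the sum-information of \cite{R}, with each cluster regarded as one process. Let $\opt_k$ be its minimum over the clusterings into $k$ clusters. This is non-decreasing in $k$.

Define $\hat h_n$ by keeping the terms with $m,l\le\log n$ and replacing the law of $([X^i_{1..m}]^l)_{i\in S}$ by its empirical law over the $n-m+1$ windows. Each term is the entropy function of a probability distribution. So $\hat h_n$ is exactly submodular, and Theorem~\ref{th:main} applies to it.

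\begin{theorem}\label{th:erg}
With probability~$1$, from some $n$ on, every clustering described by {\rm BOXES} run on $\hat h_n$ has sum-information $\opt_k$.

Further, let $\epsilon>0$ differ from all the values $\opt_k$. Run {\rm BOXES} for $k=2,3,\dots$ until the cost exceeds $\epsilon$ or $k$ exceeds $N$, and output a clustering for the previous $k$. With probability~$1$, from some $n$ on, the output has the largest possible number of clusters among the clusterings with sum-information at most $\epsilon$.
\end{theorem}
\begin{proof}
By the ergodic theorem, each term of $\hat h_n(A)$ converges a.s.\ to the corresponding term of $h(A)$. The terms are bounded by the summable sequence $Nw_mw_l$, so $\hat h_n(A)\to h(A)$ a.s.\ for all $A$. There are finitely many clusterings. Hence every strict inequality between two true costs, or between a true cost and $\epsilon$, eventually holds for the estimates as well.
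\end{proof}

No exactly independent clustering is assumed to exist. In both parts, the number of calls to the estimator is polynomial in $N$ as long as the number of clusters in the answer is bounded. The theorem does not claim that exact ties between true costs are detected from data.

\section{Generalizations, future work}\label{s:ext}
{\noindent\bf Other objectives.} Theorem~\ref{th:main} applies to any submodular function. Examples are differential entropy, matroid rank and hypergraph cut functions. Taking $f(X)=I(X;S\setminus X)$ gives the objective $\sum_lI(U_l;S\setminus U_l)$.

\smallskip{\noindent\bf Complexity.} The true exponent lies between $k-1$ and $O(k^4\log^2k)$. The losses come from the $k^2$ pairs of labels in Lemma~\ref{l:few} and from the depth of the recursion. Theorem~\ref{th:count} suggests that the lower end may be the right one, but we have no proof of this. We also do not know whether the boxes can be made disjoint, which would allow exact counting.

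\smallskip{\noindent\bf Constraints.} Must-link constraints are harmless, since the linked elements can be merged. Two cannot-link constraints are intractable by Theorem~\ref{th:hard}. The case of a single one is not settled here.

\end{document}
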